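# Local Sparsification with an Online Coordinator

Claude

*Autonomous unpublished manuscript*

## Abstract

Local sparsification trades one constraint of online stochastic matching for another: each request may report only $k$ edges, but the coordinator may wait for all reports before it matches. Many platforms face both constraints at once. We ask whether short reports still suffice when the coordinator must match on arrival, in batches, or within a fixed delay. The benchmark is the best policy that sees all edges and obeys the same deadlines.

We show that they do. For every instance with independent arrivals and every such schedule, a budget of $k=\tilde O(\epsilon^{-7})$ preserves a $1-\epsilon$ fraction of the optimal value. All requests use one common rule, and they know neither their position nor which resources are free. The answer changes when requests pay different fares: a coordinator that waits needs only $O(\epsilon^{-2})$ edges per request, whereas an online coordinator can need $2^{\Omega(1/\epsilon)}$.

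## 1 Introduction

In online bipartite matching, requests arrive one at a time and each must be assigned a free compatible resource or be lost [15]. When the demand distribution is known, several of the classic algorithms look at very little of the graph. Those of Feldman et al. [13], Manshadi et al. [16], and Jaillet and Lu [14] consider two or three resources per arrival, chosen without regard to availability. The optimal online policy, in contrast, may compare all neighbors of a request in light of the entire history.

Ahmadian, Cohen and Roghani [1] studied such short lists as a communication constraint. In their *local sparsification* model, each request keeps $k$ edges, and a coordinator computes a maximum matching once everyone has reported. They proved a near-optimal guarantee when the fractional solution guiding the selection is well spread. They later removed this assumption, obtaining a relative loss of $\sqrt{3/k}$, which is tight up to subpolynomial factors [2].

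Both results let the coordinator wait until the end. A dispatcher with limited bandwidth, however, must also answer each rider promptly. We therefore study the following process:

1. **Local Pruning:** Each arriving request reports a *menu* of at most $k$ compatible resources, chosen from its own compatibility set and the prior alone.
2. **Matching under Deadlines:** The coordinator assigns each request a resource from its menu, or rejects it, by that request's deadline.

We compare with the best policy that has the same deadlines and sees all edges. This isolates the cost of the budget from the cost of deciding early. Our question is whether the cost of the budget vanishes as $k$ grows, uniformly over all instances.

The answer is yes: the relative loss is $\tilde O(k^{-1/7})$ under every schedule (Theorem 3.6). Hence every online algorithm for the known distribution model can be replaced, at a factor of $1-\epsilon$, by one that uses lists of constant length (Corollary 3.7). We know of no earlier bound on $k$ in terms of $\epsilon$ alone for an online coordinator. When requests pay different fares, we show that deadlines can raise the required budget from polynomial to exponential in $1/\epsilon$ (Theorem 4.1).

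### 1.1 Technical Overview

As in [1], we divide the edges used by a benchmark policy into *heavy* edges, which are always reported, and *light* edges, which are sampled. The difficulty is correlation. One early arrival may redirect all later decisions of the policy, so its average behavior need not describe any single run.

We keep the policy and change its input. A short variational argument gives a *tilted* arrival distribution under which all linear statistics of the policy's matching satisfy Poisson-type concentration. The coordinator runs the policy on virtual arrivals from this distribution. It generates them online, and the cost of their disagreements with the real arrivals is controlled by the same variational argument.

Heavy matches of the virtual run are copied. A light match usually cannot be copied, since its edge is unlikely to be on the menu. Instead, its resource is released to later requests, and the current request takes a resource that has already been released. Concentration keeps the supply of released resources in balance with the demand for them.

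This argument shrinks compatibility sets of size $d$ to size $\mathrm{poly}(\epsilon^{-1}\log d)$. Repeating it, with geometrically summable losses, removes the dependence on $d$.

### 1.2 Related work

**Sparsifiers for Stochastic Matching.** The closest work is [1, 2]. The proof in [2] follows Behnezhad [6] in replacing the benchmark by a stable mixture of vertex-weighted maximum matchings. These are computed from the whole realization, so they are unavailable under deadlines. When all deadlines are at the end, the bound of [2] is stronger than ours. The general plan of keeping likely edges and decorrelating their use goes back to stochastic matching with few queries [7].

**The Optimal Online Policy.** Papadimitriou et al. [18] and Braverman et al. [8] study how well this benchmark can be approximated in polynomial time. We restrict communication and leave computation unrestricted. Sparse designs for online allocation have been analyzed for particular structures, such as the long chain [4]. When all requests accept all resources, our online model is open addressing without reordering, with at most $k$ probes per key [12].

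**Decorrelation and Rounding.** Our tilting lemma is in the spirit of the measure decompositions of Austin [5] and Eldan [11]. Its conclusion is a form of entropic independence [3]. The online simulation uses Marton's sequential coupling [17]. The last rounding step adapts the schemes of Cohen and Wajc [10] and Braverman et al. [8] to sampled menus.

## 2 Problem Definition and the Scheduled Baseline

### 2.1 Arrivals and Schedules

An instance $\mathcal D$ consists of:

- **Supply:** a finite set $V$ of resources, each usable once.
- **Demand:** $n$ requests arriving in order. Request $i$ independently draws its compatibility set, or *type*, $R_i\subseteq V$ from a known distribution $D_i$.

The model of [1] is the case $D_1=\dots=D_n$.

A *schedule* is a nondecreasing map $\tau:[n]\to[n]$ with $\tau(i)\ge i$. A *$\tau$-policy* irrevocably matches or rejects request $i$ after seeing $R_1,\dots,R_{\tau(i)}$. Let $\mathrm{OPT}_\tau(\mathcal D)$ be the largest expected matching size of a $\tau$-policy. The schedule $\tau(i)=i$ is online matching, and $\tau\equiv n$ is the setting of [1, 2]. Batches and fixed delays lie in between.

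### 2.2 Local Sparsification and the Preservation Ratio

**Definition 2.1** (Selection Rule). A selection rule with budget $k$ is a randomized map $\Phi$ that sends each $R\subseteq V$ to a menu $S\subseteq R$ with $|S|\le k$. It may be designed using $\mathcal D$ and $\tau$. Every request applies the same map with independent private randomness.

The menus are independent, so they form another instance $\Phi\mathcal D$. The *preservation ratio* is
$$\alpha_\tau=\frac{\mathrm{OPT}_\tau(\Phi\mathcal D)}{\mathrm{OPT}_\tau(\mathcal D)}.$$

**Remark 2.2** (Revealing the Types). The coordinator receives only the menus $S_i$. In the analysis we may also show it the types $R_i$, provided that it still matches within the menus. Indeed, on receiving $S_i$ it can sample $R_i'$ from the conditional law of $R_i$ given $S_i$. The pairs $(R_i',S_i)$ have the same joint law as the pairs $(R_i,S_i)$.

### 2.3 Additive Guarantees Suffice

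Let $N(\mathcal D)=\sum_i\Pr[R_i\ne\emptyset]$. This is an upper bound on $\mathrm{OPT}_\tau(\mathcal D)$, but it can be far larger when demand exceeds supply. The following proposition, proved in Appendix A, disposes of the surplus.

**Proposition 2.3** (From Additive to Relative Loss). Fix $\tau$, $k\ge3$ and $\eta>0$. Suppose that every instance $\mathcal D$ has a rule $\Phi$ with budget $k$ such that $\mathrm{OPT}_\tau(\Phi\mathcal D)\ge\mathrm{OPT}_\tau(\mathcal D)-\eta N(\mathcal D)$. Then every instance has a rule with budget $k$ and
$$\alpha_\tau\ge1-\max\{1/k,\ 2\eta\ln k\}.$$

## 3 Algorithmic Framework: From a Tilted Plan to Local Menus

### 3.1 Sampling with a Fixed Budget

We use the following property of VarOpt and related dependent sampling schemes [9, 19]. Given numbers $\pi_v\in[0,1]$, there is a random set $S$ with
$$\Pr[v\in S]=\pi_v,\qquad \Pr[u,v\in S]\le\pi_u\pi_v\quad(u\ne v),\qquad \Big\lfloor\sum_v\pi_v\Big\rfloor\le|S|\le\Big\lceil\sum_v\pi_v\Big\rceil. \tag{1}$$
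For a coordinator that waits, the marginals of any maximum-matching rule are good sampling weights [2]. This fails under deadlines.

**Observation 3.1** (The Plan Must Fit the Schedule). Let $R_1=\{a,b,c\}$, and let $R_2$ be $\{a\}$ or $\{b\}$ with equal probability. One maximum-matching rule gives request 1 whichever of $a,b$ request 2 does not need. A sample from its marginals never contains $c$, so an online coordinator obtains at most $3/2$ for every $k$. The online optimum uses $c$ and obtains $2$.

### 3.2 The Tilted Plan

Fix $\tau$ and an instance whose types have size at most $d$. Write $\mathrm{OPT}=\mathrm{OPT}_\tau(\mathcal D)$, $N=N(\mathcal D)$ and $P=D_1\times\dots\times D_n$. Fix $\epsilon\le1/26$ with $1/\epsilon$ an integer, and set
$$\lambda=1+\frac{2(1+\ln d)}{\epsilon^2},\qquad \kappa=\Big\lceil\frac{\lambda\ln\lambda}{\epsilon^5}\Big\rceil .$$

A *state* is a pair $\sigma=(i,t)$ with $t\neq\emptyset$ and $p_\sigma:=D_i(t)>0$. Its *edges* are the triples $e=(i,t,v)$ with $v\in t$. We call $i$ the *time* of $\sigma$ and of $e$, and put $p_e=p_\sigma$.

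Let $A$ be an optimal deterministic $\tau$-policy. For $e=(i,t,v)$, let $X_e$ indicate that request $i$ has type $t$ and that $A$ matches it to $v$. The vector $X$ is a function of the sequence of types.

**Lemma 3.2** (Tilting). There is a distribution $Q$ on the support of $P$ with the following properties. Write $q_e=\mathbb E_QX_e$, $Z=\sum_eq_e$ and $\Delta=\mathrm{KL}(Q\|P)$. Then
$$Z\ge\mathrm{OPT}-\epsilon N+\frac{2\Delta}{\epsilon}, \tag{2}$$
and for every real vector $w$,
$$\lambda\ln\mathbb E_Q\exp\big(\langle w,X\rangle/\lambda\big)\le\sum_eq_e\big(\exp(w_e)-1\big). \tag{3}$$

The proof is in Appendix B.1. Expanding (3) to second order at $w=0$ gives
$$\mathrm{Var}_Q\langle w,X\rangle\le\lambda\sum_eq_ew_e^2. \tag{4}$$
The vector $q$ is our fractional plan.

### 3.3 Heavy-Light Decomposition and the Main Guarantee

For a type $t$, put $q_{t,v}=\sum_iq_{(i,t,v)}$ and $q_t(U)=\sum_{v\in U}q_{t,v}$.

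**Definition 3.3** (Heavy and Light Resources). Start with $H_t=\emptyset$ and $L_t=t$. While $q_t(L_t)>\epsilon q_t(t)$ and some $v\in L_t$ has $q_{t,v}>q_t(L_t)/\kappa$, move one such $v$ to $H_t$. If $q_t(L_t)\le\epsilon q_t(t)$ at the end, reset $L_t=\emptyset$. An edge $(i,t,v)$ is *heavy* if $v\in H_t$ and *light* if $v\in L_t$.

Each move multiplies $q_t(L_t)$ by less than $1-1/\kappa$, so $|H_t|\le\kappa\ln(1/\epsilon)+1$. The total $q$-masses $Z_H$ and $Z_L$ of the heavy and light edges satisfy $Z_H+Z_L\ge(1-\epsilon)Z$.

**Definition 3.4** (Selection Strategy $\Phi_q$). A request of type $t$ reports $H_t$ together with a sample from $L_t$ drawn as in (1), with probabilities
$$\pi_{t,v}=\frac{\kappa\, q_{t,v}}{q_t(L_t)}\le1.$$

**Proposition 3.5** (One Round of Sparsification). The rule $\Phi_q$ has budget $O(\epsilon^{-7}\ln^3(d/\epsilon))$, and
$$\mathrm{OPT}_\tau(\Phi_q\mathcal D)\ge\mathrm{OPT}-16\epsilon N.$$

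Composing rules of this form gives the main result. Both proofs appear in Appendix B.

**Theorem 3.6** (Approximation Guarantee under Any Schedule). There is an absolute constant $C$ such that, for every instance, every schedule $\tau$ and every $k\ge3$, some selection rule with budget $k$ has
$$\alpha_\tau\ge1-C\left(\frac{\ln^{10}k}{k}\right)^{1/7}.$$

**Corollary 3.7** (Short Lists Suffice Online). For $\epsilon\in(0,1/2)$ there is $k=O(\epsilon^{-7}\ln^{10}(1/\epsilon))$ with the following property. Suppose that an online algorithm has competitive ratio $c$ on a class of instances. Then ratio $(1-\epsilon)c$ is achieved on that class by an online algorithm that considers only $k$ resources per arrival. These are drawn from a fixed distribution for each type, independently of the time and the history.

*Proof.* On each instance the given algorithm obtains at most $\mathrm{OPT}_\tau$ for $\tau(i)=i$. Apply Theorem 3.6. ∎

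## 4 Requests with Fares: An Exponential Separation

Suppose now that each type also specifies a *fare*, collected if the request is matched, and that the objective is the expected total fare. In this section we allow rules to depend on the request's position, as in [2].

Fares cause no difficulty for a coordinator that waits. Theorem 3.1 of [2] states that, for any benchmark matching rule, $\mathrm{VarOpt}_k$ sampling from its conditional edge marginals retains a matching of expected size at least $1-\sqrt{3/k}$ times that of the benchmark. Take a maximum-fare benchmark and apply this to its restriction to fares at least $x$, for each $x>0$. The menus of those requests do not depend on $x$. The matchable sets of requests form a matroid, so the maximum total fare is the integral over $x$ of the maximum matching size among fares at least $x$. Hence $k=\lceil3/\epsilon^2\rceil$ suffices.

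**Theorem 4.1** (Online Coordinators Need Exponential Menus). For every integer $b\ge1$ there is an instance with at most three distinct fares on which, under the online schedule, every rule with budget $k\le\frac12\exp(b/8)$ has
$$\alpha_\tau\le1-\frac1{56b}.$$
This holds even with position-dependent rules and shared randomness. Thus preserving a $1-\epsilon$ fraction can require $k=2^{\Omega(1/\epsilon)}$.

An online coordinator must keep resources free for a valuable request that has yet to arrive. In our instance, a few early requests determine which resources are worth keeping, and so change the best choice of every request in between. The proof is in Appendix C.

## 5 Conclusion and Open Questions

For unweighted matching, a budget polynomial in $1/\epsilon$ is nearly free under every schedule. With fares, the required budget depends strongly on whether the coordinator can wait.

We have not determined the optimal exponent. Since $\tau\equiv n$ is a schedule, the lower bound of [2] shows that the $1/7$ in Theorem 3.6 cannot be raised above $1/2$. Our theorem is also existential, and we do not know how to compute such a rule efficiently from a given policy. Finally, with fares we do not know whether any budget depending only on $\epsilon$ suffices online, or whether the exponential bound persists for i.i.d. arrivals.

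## A Proof of Proposition 2.3

Let $h=\ln k\ge1$ and $r_t=\sum_iD_i(t)$. Form a flow network with the following arcs:

- capacity $r_t$ from the source to each type $t$ with $r_t>0$;
- infinite capacity from $t$ to each $v\in t$;
- capacity $h$ from each resource to the sink.

Take a maximum flow $g$ and a minimum cut. Let $T$ be the types on the sink side and $U$ the resources on the source side. Every type outside $T$ is contained in $U$. The flow saturates the types in $T$ and the resources in $U$, and sends nothing from $T$ to $U$.

Let $\mathcal D'$ be the instance with $R_i'=R_i\setminus U$ if $R_i\in T$, and $R_i'=\emptyset$ otherwise. Any policy makes at most $|U|$ matches in $U$, and its other matches lie in the sets $R_i'$. By Remark 2.2,
$$\mathrm{OPT}_\tau(\mathcal D)\le|U|+\mathrm{OPT}_\tau(\mathcal D').$$

Suppose that a request of type $t$ proposes to at most one resource, choosing $v$ with probability $g_{t,v}/r_t$. By independence, a resource carrying flow $x\le h$ receives a proposal with probability at least $1-\exp(-x)\ge x/(2h)$. Accepting the first proposal at each resource outside $U$ shows that
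$$\mathrm{OPT}_\tau(\mathcal D')\ge\frac1{2h}\sum_{t\in T}r_t\ge\frac{N(\mathcal D')}{2h}.$$

We now define the rule. A type outside $T$ reports its proposal, which lies in $U$. A type $t\in T$ applies to $t\setminus U$ the rule assumed for $\mathcal D'$. The coordinator treats $U$ and $V\setminus U$ separately and obtains at least
$$(1-\exp(-h))|U|+\mathrm{OPT}_\tau(\mathcal D')-\eta N(\mathcal D')\ \ge\ (1-1/k)|U|+(1-2h\eta)\,\mathrm{OPT}_\tau(\mathcal D').$$
This proves the proposition. ∎

## B Proof of Theorem 3.6

We construct a fractional matching that can be computed on schedule, and then round it online within the menus. We write $x_+=\max\{x,0\}$ and $\mathrm{kl}(x,p)=x\ln(x/p)-x+p\ge0$. For probability distributions, $\mathrm{KL}(\nu\|D)=\sum_t\mathrm{kl}(\nu(t),D(t))$. We repeatedly use
$$(x-a)_+\le\frac{x^2}{4a}\qquad(x\in\mathbb R,\ a>0). \tag{5}$$

### B.1 Tilting the arrivals

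*Proof of Lemma 3.2.* Let $\Lambda=(1+\ln d)/\epsilon$, so that $\lambda-1=2\Lambda/\epsilon$. For a nonnegative vector $y$ indexed by edges, define
$$G_y=\prod_{e:X_e=1}\Big(\frac{\exp(\Lambda)\,y_e}{p_e}\Big)^{1/\lambda},\qquad F(y)=\lambda\ln\mathbb E_PG_y-\sum_ey_e .$$
The function $\exp(F)$ is continuous, is positive somewhere, and tends to zero as $\|y\|\to\infty$. Hence $F$ attains a finite maximum at some $y$. Let $Q$ have density $G_y/\mathbb E_PG_y$ with respect to $P$.

**Concentration.** Multiplying each $y_e$ by $\exp(w_e)$ changes $F$ by
$$\lambda\ln\mathbb E_Q\exp(\langle w,X\rangle/\lambda)-\sum_ey_e(\exp(w_e)-1).$$
This is nonpositive for all $w$ and zero at $w=0$. Its gradient at $0$ therefore vanishes, which says that $y=q$. This proves (3).

**Value.** Computing $\Delta$ from the density of $Q$ gives
$$F(q)=\Lambda Z-\lambda\Delta+\sum_eq_e\Big(\ln\frac{q_e}{p_e}-1\Big).$$
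We claim that the last sum is at most $\Delta$. Let $Q_i$ be the $i$-th marginal of $Q$. For a state $\sigma=(i,t)$, let $q_\sigma\le Q_i(t)$ be the total mass of its edges. These edges contribute at most $\psi(q_\sigma)$, where $\psi(x)=x(\ln(x/p_\sigma)-1)$. Since $\psi$ is convex and $\psi(0)=0$,
$$\psi(q_\sigma)\le\max\{0,\psi(Q_i(t))\}\le\mathrm{kl}(Q_i(t),p_\sigma).$$
The sum over states is thus at most $\sum_i\mathrm{KL}(Q_i\|D_i)$. This is at most $\Delta$ because $P$ is a product measure.

On the other hand, $\sum_ep_e\le dN$ and $\mathrm{OPT}\le N$. Jensen's inequality gives
$$F(q)\ge F(p/d)\ge(\Lambda-\ln d)\,\mathrm{OPT}-N\ge\Lambda(\mathrm{OPT}-\epsilon N).$$
So $\Lambda Z-(\lambda-1)\Delta\ge\Lambda(\mathrm{OPT}-\epsilon N)$, which is (2). ∎

### B.2 Simulating the tilted arrivals online

**Lemma B.1** (Sequential Coupling). There are virtual types $(\tilde R_1,\dots,\tilde R_n)\sim Q$ such that $\tilde R_i$ is generated from $R_1,\dots,R_i$ and private coins, and
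$$m:=\mathbb E\,\big|\{i:\tilde R_i\ne\emptyset,\ \tilde R_i\ne R_i\}\big|\le2\epsilon N+\frac{\Delta}{\epsilon}.$$

*Proof.* We use the coupling of [17]. Let $\nu_i$ be the law under $Q$ of the $i$-th type, given the virtual types generated so far. If $R_i=t$, set $\tilde R_i=t$ with probability $\min\{1,\nu_i(t)/D_i(t)\}$. Otherwise draw $\tilde R_i$ proportionally to $(\nu_i-D_i)_+$.

Since $R_i$ is independent of the past, $\tilde R_i$ has conditional law $\nu_i$. The conditional probability of $\tilde R_i=t\ne R_i$ is $(\nu_i(t)-D_i(t))_+$.

For $x\ge p>0$ we have $\mathrm{kl}(x,p)=\int_p^x\ln(s/p)\,ds\ge(x-p)^2/(2x)$. Together with (5), this gives, for all $x\geq 0$,
$$(x-p)_+\le\epsilon x+\frac{\mathrm{kl}(x,p)}{2\epsilon}.$$
Sum over $i$ and nonempty $t$, and take expectations. The chain rule gives $\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|D_i)=\Delta$. The expected number of nonempty virtual types is at most $N+m$. Hence $m\le\epsilon(N+m)+\Delta/(2\epsilon)$, and the claim follows as $\epsilon\le1/2$. ∎

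From now on, $X$ describes the run of $A$ on the virtual types, so (3) and (4) apply to it. Edges with $q_e=0$ are almost surely unused, and we ignore them.

### B.3 Two clocks for the light mass

Put $\delta=1/(\epsilon\kappa)$, so that $\delta\le\epsilon^4/(\lambda\ln\lambda)$. Let $\ell_t=q_t(L_t)$. For a state $\sigma$, let $a_\sigma\in\{0,1\}$ be the sum of $X_e$ over its light edges, and let $\ell_\sigma=\mathbb Ea_\sigma$. Sums over states below are restricted to those with $\ell_\sigma>0$. Note that $\sum_\sigma\ell_\sigma=Z_L$.

**The clock of a type.** This clock lets one menu distribution serve all times. Lay out the light edges of type $t$ as consecutive intervals $I_e$ of length $q_e$ in $[0,\ell_t]$, in order of time. Each state $\sigma$ of this type then occupies an interval $I_\sigma$ of length $\ell_\sigma$. Cut $[0,\ell_t]$ into *periods* $B_1,\dots,B_{1/\epsilon}$ of length $\epsilon\ell_t$.

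Each period follows the plan of the previous one. For $\sigma$ and $e$ of type $t$, put
$$\varphi_\sigma(e)=\sum_{j=2}^{1/\epsilon}\frac{|I_\sigma\cap B_j|}{\ell_\sigma}\cdot\frac{|I_e\cap B_{j-1}|}{\epsilon\ell_t},$$
and put $\varphi_\sigma(e)=0$ for all other edges. Let $\mu_\sigma=\sum_e\varphi_\sigma(e)=|I_\sigma\setminus B_1|/\ell_\sigma$. The definition gives four properties:

- **(P1)** If $\varphi_\sigma(e)>0$, the time of $e$ is at most the time of $\sigma$.
- **(P2)** $\mu_\sigma\le1$ and $\sum_\sigma\ell_\sigma\mu_\sigma=(1-\epsilon)Z_L$.
- **(P3)** $\sum_\sigma\ell_\sigma\varphi_\sigma(e)\le q_e$.
- **(P4)** $\varphi_\sigma(e)\le q_e/(\epsilon\ell_t)$. Hence the sum of $\varphi_\sigma(e)$ over edges at a resource $v\in L_t$ is at most $\delta\pi_{t,v}$.

**The clock of a resource.** This clock determines when released resources are reused. Lay out the light edges at $v$, of all types, as consecutive intervals of length $q_e$, in order of time. Cut their union into *epochs* of length $\epsilon$, the last of which may be shorter. Let $\theta_{e,c}$ be the fraction of the interval of $e$ that lies in epoch $c$. Put
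$$\varphi_\sigma(c)=\sum_e\varphi_\sigma(e)\theta_{e,c}\le\delta.$$

The coordinator *reserves* each resource independently with probability $\epsilon$, independently of everything else. Each epoch $c$ of $v$ has a *supply*
$$Y_c=\begin{cases}\mathbf 1[v\text{ is reserved}]&\text{if $c$ is the first epoch of $v$},\\[2pt] \sum_e\theta_{e,c'}X_e&\text{if $c$ immediately follows epoch $c'$}.\end{cases}$$
In both cases $Y_c\in[0,1]$ and $\mathbb EY_c=\epsilon$. We call epochs of the second kind *later epochs*. There are at most $Z/\epsilon$ of them, since each follows a complete epoch.

When $a_\sigma=1$, the request of state $\sigma$ places *demand* $\varphi_\sigma(c)Y_c/\epsilon$ on each epoch $c$. Define
$$W_\sigma=\frac1\epsilon\sum_c\varphi_\sigma(c)Y_c,\qquad \Gamma_c=\sum_\sigma a_\sigma\varphi_\sigma(c).$$
The total demand of this request is $W_\sigma$, and $\mathbb EW_\sigma=\mu_\sigma$. The total demand on epoch $c$ is $Y_c\Gamma_c/\epsilon$.

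### B.4 Upper bounds on expected excess and deficit

**Lemma B.2** (Excess at Resources).
$$\sum_c\mathbb E\Big(\frac{Y_c\Gamma_c}{\epsilon(1+\epsilon)}-Y_c\Big)_+\le\epsilon Z.$$

*Proof.* By (P3), $\mathbb E\Gamma_c$ is at most the length of $c$. So $\mathbb E\Gamma_c\le\epsilon$ and $\sum_c\mathbb E\Gamma_c\le Z$. Moreover, $\Gamma_c$ is linear in $X$ with coefficients in $[0,\delta]$, so (4) gives $\mathrm{Var}\,\Gamma_c\le\lambda\delta\,\mathbb E\Gamma_c$. By $Y_c\le1$ and (5), the term for $c$ is at most
$$\frac1\epsilon\,\mathbb E\big(\Gamma_c-\mathbb E\Gamma_c-\epsilon^2\big)_+\le\frac{\lambda\delta}{4\epsilon^3}\,\mathbb E\Gamma_c\le\epsilon\,\mathbb E\Gamma_c .$$
Summing over $c$ completes the proof. ∎

Requests need a different argument. A state may be very rare, so a small variance of $W_\sigma$ says little about its value when $a_\sigma=1$. We show that all deficits can be estimated from a sparse sample of the supplies, which carries little information about $X$.

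**Lemma B.3** (Deficit at Requests).
$$\mathbb E\sum_\sigma a_\sigma(\mu_\sigma-W_\sigma)_+\le6\epsilon Z.$$

*Proof.* Let $\gamma=\epsilon/(\lambda\ln\lambda)$, so that $\delta\le\gamma\epsilon^3$ and $\lambda\le1/\gamma$. Given $X$ and the reservations, draw independent bits $\hat Y_c$ with means $\gamma Y_c$. Put
$$\hat W_\sigma=\frac1{\gamma\epsilon}\sum_c\varphi_\sigma(c)\hat Y_c,\qquad u_\sigma=(\mu_\sigma-\hat W_\sigma)_+\in[0,1].$$
The conditional mean of $\hat W_\sigma$ is $W_\sigma$. By Jensen's inequality, it suffices to bound $\mathbb E\sum_\sigma a_\sigma u_\sigma$.

**The estimated deficits are small on average.** The variable $W_\sigma$ is linear in $X$ and the independent reservation bits, with coefficients in $[0,\delta/\epsilon]$ and mean at most $1$. Hence (4) gives $\mathrm{Var}\,W_\sigma\le\lambda\delta/\epsilon$. The expected conditional variance of $\hat W_\sigma$ is at most $\sum_c\varphi_\sigma(c)^2/(\gamma\epsilon)\le\delta/(\gamma\epsilon)$. Therefore $\mathrm{Var}\,\hat W_\sigma\le2\epsilon^2$, and
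$$\mathbb Eu_\sigma=\tfrac12\,\mathbb E|\hat W_\sigma-\mu_\sigma|\le\epsilon. \tag{6}$$

**The sample carries little information.** The bits of first epochs are jointly independent of $X$ and the other bits. Each of the at most $Z/\epsilon$ other bits has mean $\gamma\epsilon\ge\lambda^{-3}$. Its entropy is at most $\gamma\epsilon(1+\ln\frac1{\gamma\epsilon})\le4\gamma\epsilon\ln\lambda$. So the mutual information satisfies
$$\mathcal I(X;\hat Y)\le4\gamma Z\ln\lambda=4\epsilon Z/\lambda. \tag{7}$$

**Decoupling.** Define
$$\Psi(X,\hat Y)=\frac1\lambda\sum_\sigma(a_\sigma-2\ell_\sigma)u_\sigma .$$
For each fixed value of $\hat Y$, apply (3) with $w_e=u_\sigma$ on the light edges of each $\sigma$, and $w_e=0$ elsewhere. Since $\exp(u)-1\le2u$ on $[0,1]$, we get $\mathbb E\exp(\Psi)\le1$ under the product of the laws of $X$ and $\hat Y$.

Now use the variational inequality $\mathbb E_\nu\Psi\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}\exp(\Psi)$, with $\nu$ the joint law and $\nu'$ the product law. It gives $\mathbb E\Psi\le\mathcal I(X;\hat Y)$. By (6) and (7),
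$$\mathbb E\sum_\sigma a_\sigma u_\sigma\le2\sum_\sigma\ell_\sigma\,\mathbb Eu_\sigma+\lambda\,\mathcal I(X;\hat Y)\le6\epsilon Z. \qquad∎$$

### B.5 Online rounding on the menus

**Lemma B.4** (Rounding, after [8, 10]). Let $f$ be a fixed fractional matching whose rows $f_i$ are revealed in order. Row $i$ comes with an independent random set $S_i$ satisfying (1) with probabilities $\pi_{iv}$, where $f_{iv}\le\epsilon^3\pi_{iv}$. An online algorithm can match each $i$ within $S_i$, or reject it, and obtain expected size at least $(1-2\epsilon)\sum_{i,v}f_{iv}$.

*Proof.* Let $g=(1-\epsilon)f$ and $s_{iv}=1-\sum_{j<i}g_{jv}\ge\epsilon$. All resources start unmarked. At step $i$, put
$$r_v=\frac{g_{iv}}{\pi_{iv}s_{iv}}\cdot\mathbf 1[v\in S_i\text{ and $v$ is unmarked}]\le\epsilon^2,$$
with $r_v=0$ if $g_{iv}=0$. Sample a set by (1) with probabilities $r_v$ and mark all its members. If it is nonempty, match $i$ to one of them.

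We claim that before step $i$, each $v$ is unmarked with probability $s_{iv}$, and distinct $u,v$ are both unmarked with probability at most $s_{iu}s_{iv}$. Given the past, an unmarked $v$ is marked at step $i$ with probability $g_{iv}/s_{iv}$. By two uses of (1), two unmarked resources are both marked with probability at most the product of their probabilities. So both stay unmarked with probability at most $(1-g_{iu}/s_{iu})(1-g_{iv}/s_{iv})$. The claim follows by induction.

Consequently $\mathbb Er_v=g_{iv}$, and the $r_v$ have nonpositive covariances. For $r=\sum_vr_v$ we obtain $\mathbb Er\le1-\epsilon$ and $\mathrm{Var}\,r\le\epsilon^2\,\mathbb Er$. By the size bound in (1) and by (5), request $i$ is matched with probability
$$\mathbb E\min\{1,r\}\ge\mathbb Er-\frac{\mathrm{Var}\,r}{4\epsilon}\ge(1-\epsilon)\sum_vg_{iv}.$$
Summing over $i$ proves the lemma. ∎

### B.6 The coordinator

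*Proof of Proposition 3.5.* Each menu has size at most $\kappa(1+\ln(1/\epsilon))+1=O(\epsilon^{-7}\ln^3(d/\epsilon))$.

By Remark 2.2, we may let the coordinator see the real types. It generates virtual types by Lemma B.1 and runs $A$ on them. It processes requests in order, handling request $i$ after arrival $\tau(i)$ as follows.

1. If $A$ matches $i$ by a heavy edge, tentatively copy this match.
2. If $A$ matches $i$ by a light edge of state $\sigma$, place the demands of $\sigma$, divided by $(1+\epsilon)\max\{1,W_\sigma\}$. Each epoch $c$ accepts demand until its accepted total reaches $Y_c$.
3. Cancel any heavy match at a reserved resource, and any demand on the later epochs of a reserved resource.
4. If $\tilde R_i\ne R_i$, cancel everything assigned to $i$.
5. Execute a surviving heavy match. Let $f_{iv}$ be the surviving accepted demand of $i$ on the epochs of $v$, and pass the row $f_i$ to Lemma B.4.

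**Timing.** Since $\tau$ is nondecreasing, $A$ has decided requests $1,\dots,i$ by arrival $\tau(i)$. If $\varphi_\sigma(c)>0$, then by (P1) epoch $c$ contains mass of an edge of time at most $i$. All edges of the preceding epoch then have time at most $i$, so $Y_c$ is known. Thus all steps can be carried out on schedule.

**Feasibility.** Surviving heavy matches lie on the menus by step 4, and their requests have $f_i=0$. The rows of $f$ sum to at most $1$ by step 2.

At a reserved resource, only demand on the first epoch survives, and it totals at most $1$. At an unreserved resource, the supplies total $1$ if $A$ uses it through a light edge, and $0$ otherwise. Hence $f$ is a fractional matching that avoids the resources of surviving heavy matches.

By (P4) and step 4, any positive entry of $f$ satisfies $f_{iv}\le\delta\pi_{R_i,v}/\epsilon\le\epsilon^3\pi_{R_i,v}$. Now condition on the real types, the virtual types and the reservations. Then $f$ is fixed, and the sampled parts of the menus are independent and satisfy (1). So Lemma B.4 applies.

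**Value.** Credit $1$ to each heavy match of $A$, and $\mu_\sigma$ to each light match of state $\sigma$. By (P2), the expected credit is $Z_H+(1-\epsilon)Z_L\ge(1-2\epsilon)Z$. Dividing the demands of $\sigma$ by $\max\{1,W_\sigma\}$ leaves a total of
$$\min\{1,W_\sigma\}\ge\mu_\sigma-(\mu_\sigma-W_\sigma)_+.$$
The expected losses relative to the credit are bounded as follows.

| Source of loss | Bound | Reason |
|---|---|---|
| Deficit at requests | $6\epsilon Z$ | Lemma B.3 |
| Division by $1+\epsilon$ | $\epsilon Z$ | At most one unit of demand per light match |
| Demand refused by epochs | $\epsilon Z$ | Lemma B.2 |
| Step 3 | $\epsilon Z$ | At most one unit per reserved resource used by $A$ |
| Step 4 | $2\epsilon N+\Delta/\epsilon$ | Lemma B.1 |
| Rounding | $2\epsilon Z$ | Lemma B.4 |

The expected matching size is therefore at least $(1-13\epsilon)Z-2\epsilon N-\Delta/\epsilon$. Substitute (2). Since $1-13\epsilon\ge1/2$, the terms in $\Delta$ have a nonnegative sum. We are left with at least
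$$(1-13\epsilon)(\mathrm{OPT}-\epsilon N)-2\epsilon N\ge\mathrm{OPT}-16\epsilon N. \qquad∎$$

### B.7 Proof of the approximation theorem

*Proof of Theorem 3.6.* By increasing $C$, we may assume that $k$ exceeds any fixed constant. For $d\ge k$, define $\epsilon_d$ by
$$1/\epsilon_d=\big\lfloor c_0\,(d/\ln^3d)^{1/7}\big\rfloor,$$
where $c_0>0$ is a small absolute constant. Then $\epsilon_d\le1/26$, and the budget in Proposition 3.5 with $\epsilon=\epsilon_d$ is at most $d/2$.

Choose $J$ with $2^Jk\ge|V|$. Apply the proposition for $d=2^Jk,\,2^{J-1}k,\dots,2k$, each time to the instance of menus produced by the previous round. The composition of these rules is a selection rule with budget $k$. No round increases $N$, so the total loss is at most
$$16N\sum_{j\ge1}\epsilon_{2^jk}=O\Big(\big(\ln^3k/k\big)^{1/7}\Big)\cdot N.$$
Proposition 2.3 converts this to a relative loss of $O\big((\ln^{10}k/k)^{1/7}\big)$. ∎

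## C Proof of Theorem 4.1

**The instance.** There are $m=(b+1)^b$ *grid* resources $v\in\{0,\dots,b\}^b$, and $2b$ *special* resources $s_{j,0},s_{j,1}$ for $j\in[b]$. Put $h_1(x)=x$ and $h_0(x)=b-x$. Requests arrive independently, in three phases.

1. For each $j\in[b]$, a request of fare $m/b$ has type $\{s_{j,z_j}\}$, where $z_j$ is a uniform bit.
2. For each $u\in\{1,\dots,b\}^b$, a request of fare $1$ has the fixed type $\{u-y:y\in\{0,1\}^b\}$.
3. One request of fare $m$ has type $\{s_{j,a},v\}$ with probability $h_a(v_j)/(b^2m)$, for $j\in[b]$, $a\in\{0,1\}$ and $v$ in the grid. These probabilities sum to $1$.

**The value of a policy.** Define the *gain* of a grid resource by
$$g_z(v)=1-\frac1{b^2}\sum_jh_{z_j}(v_j)\in[0,1].$$
Suppose that a policy accepts all of phase 1 and uses the set $U$ in phase 2. The last request is then blocked exactly when $a=z_j$ and $v\in U$. This has conditional probability $\frac1m\sum_{v\in U}(1-g_z(v))$. If the policy serves it whenever possible, the conditional expected total fare is
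$$2m+\sum_{v\in U}g_z(v). \tag{8}$$

Rejecting request $j$ of phase 1 loses $m/b$. It recovers at most $m/(2b)$, since the last type contains $s_{j,z_j}$ with probability $1/(2b)$. Hence (8) is an upper bound for every online policy.

For a phase 2 request $u$, each coordinate satisfies $h_{z_j}(u_j-z_j)\le b-1$. Using $y_j\ne z_j$ increases this quantity by exactly $1$. Therefore
$$g_z(u-z)\ge\frac1b,\qquad g_z(u-y)=g_z(u-z)-\frac{\|y-z\|_1}{b^2}. \tag{9}$$
A policy that sees all edges learns $z$ in phase 1 and can use the injective assignment $u\mapsto u-z$. By (8) and (9), this is optimal. Since $m\le3b^b$,
$$\mathrm{OPT}_\tau=2m+\mathbb E\sum_ug_z(u-z)\le7b^b.$$

**The loss from menus.** The menu of request $u$ is independent of $z$. By Hoeffding's inequality, a fixed $y$ satisfies $\|y-z\|_1\le b/4$ with probability at most $\exp(-b/8)$. So with probability at least $1/2$, every option $u-y$ on the menu has $\|y-z\|_1>b/4$.

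In that event, (9) shows that the contribution of $u$ to (8) falls short of $g_z(u-z)$ by at least $1/(4b)$, whether or not $u$ is matched. In every event the shortfall is nonnegative. The expected total loss is thus at least
$$\frac{b^b}{8b}\ge\frac{\mathrm{OPT}_\tau}{56b}. \qquad∎$$
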